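# Deterministic Truthful Mechanisms for Facility Accessibility Improvement on Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a facility accessibility improvement problem (FAIP), a planner adds at most $k$ edges to an unweighted network to bring $n$ clients closer to a fixed facility. Thach, Wang, and Chan showed that some optimal solution uses only edges incident to the facility. For clients with private locations, they argued from an impossibility theorem for the line that truthful algorithms cannot have bounded approximation ratios. We show that on the line, and on a much larger class of networks, this barrier disappears once the new edges may avoid the facility. For every $k$ and every network in which each cycle meets the facility or one of its neighbors, including all trees, we give a deterministic, anonymous, truthful, polynomial-time mechanism. Its ratio for the maximum cost is $3\cdot2^k-1$, regardless of the number of clients and the size of the network. Its ratio for the total cost is at most $n$ times as large. In contrast, for $k\ge3$, deterministic anonymous truthful mechanisms that use only incident edges have unbounded ratios even on paths. The main idea is that an edge ending away from the facility acts as a toll on everyone who uses it.**

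***Index Terms*—network, mechanism design without money, approximation algorithms, facility location**

## I. Introduction

Hospitals, schools, and servers are hard to move once they are built. A planner can instead improve access to them by adding links to the surrounding network. Berman, Ingco, and Odoni [2], [3] introduced such *facility accessibility improvement problems* (FAIPs) under the total accessibility cost (TAC) and the maximum accessibility cost (MAC).

Thach, Wang, and Chan [1] proved that an optimal solution can always attach all $k$ new edges to the facility. This turns an FAIP into the placement of $k$ new facilities and leads to constant-factor algorithms. They also initiated the strategic version on networks, in which clients report their own locations. There the same connection seems to give bad news. Fotakis and Tzamos [4] proved that, for $k\ge3$, no deterministic anonymous truthful mechanism for placing $k$ facilities on the line has a bounded approximation ratio. It is stated in [1, Section IV], without proof, that their argument can be adapted to FAIPs. Accordingly, the truthful algorithms of [1] come with no approximation guarantee.

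However, attaching every edge to the facility is harmless only for optimization. An edge that ends elsewhere deliberately leaves its users some distance to travel, and this distance can play the role of a payment.

For example, take the path $0,1,\dots,100$ with the facility at $0$, clients at $50$ and $54$, and $k=1$. The optimal edge $(52,0)$ gives each client cost $3$. But a rule that joins the clients' midpoint to the facility is manipulable, since the first client lowers her cost to $1$ by reporting $46$. Our mechanism adds the edge $(52,3)$ instead, and each client pays $6$. If the first client reports $46$, it adds $(50,5)$. If she reports nothing, it adds $(54,1)$. In both cases she still pays $6$.

The difficulty is to do this with many edges. Clients can then influence how the edges are divided among the parts of the network, and the tolls must cancel every such influence exactly.

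### A. Our Contributions

We call a network *tree-like* if every cycle contains the facility or a neighbor of the facility. Paths, cycles, and trees are tree-like. So is a tree with any number of pre-located facilities, once they are merged into one node or joined to a dummy node as in [1]. Throughout, a mechanism may add *at most* $k$ edges.

1) On tree-like networks, we give a deterministic, anonymous, truthful, polynomial-time mechanism for every $k$. Its approximation ratio is $3\cdot2^k-1$ for MAC and $n(3\cdot2^k-1)$ for TAC (Theorem 8). A client also cannot gain by withholding her report or by submitting several reports. Hence no impossibility proof on paths or trees exists for this model.

2) On an arbitrary network that becomes tree-like when $q$ nodes are deleted, the same guarantees hold with $q$ additional edges (Corollary 9).

3) Edges that avoid the facility are necessary. For $k\ge3$, no deterministic anonymous truthful mechanism that uses only incident edges has a bounded ratio on paths (Theorem 11). We derive this from [4]. It is the form in which the claim of [1] holds on paths.

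4) For the placement of $k$ facilities on the real line, letting the mechanism charge an entrance fee at each facility makes the maximum-cost ratio $3\cdot2^k-1$ attainable by a deterministic anonymous truthful mechanism (Corollary 12).

To our knowledge, these are the first deterministic truthful guarantees, in either problem, that hold for every $k$ and every profile and depend only on $k$. We do not settle general networks with exactly the budget $k$, and we do not claim that the exponential dependence on $k$ is necessary.

### B. Related Works

**Strategic Accessibility Improvement.** Chan and Wang [5] and Chan, Fu, Li, and Wang [6] design truthful mechanisms for adding shortcuts to the real line. Their shortcuts need not touch the facility. Qin, Fang, and Liu [7] place one new facility beside a pre-located one. As far as we know, none of these works gives a deterministic guarantee for arbitrary $k$ or for trees.

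**Mechanism Design for Multiple Facilities.** For two facilities on the line, choosing the extreme reports is truthful and 2-approximate for the maximum cost [8]. For more facilities, the theorem of [4] has directed attention to randomization. Recent lotteries achieve constant total-cost ratios for three facilities on the line [9], [10]. The randomized Equal Cost mechanism [11] is 2-approximate for the maximum cost on the line for every $k$. We share its aim of making a client's cost insensitive to her own report, but we achieve this deterministically and on trees. Protection against multiple reports was studied for facility location in [12].

**Burning Distance.** Using waste in place of payments is known as money burning [13]. Ma et al. [14] study entrance fees that are part of the input, whereas our mechanism chooses them. The closest ideas move facilities off the clients' line. Fullerton, Hu, and Plaxton [15] do so for two facilities and obtain approximate truthfulness. Gomes et al. [16] do so for one facility and obtain exact truthfulness, by lifting the midpoint to a height equal to half the spread of the reports. The example above has the same spirit. Our contribution is a construction for any number of edges. One step of it, Lemma 5, was inspired by Clarkson's bound on the number of local minima of a level in an arrangement [17].

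### C. Outline

Section II defines the model. Section III constructs and analyzes the mechanism. Section IV treats incident edges and the real line. Section V lists open problems.

## II. Preliminaries: Notations and Problems

### A. Notations

The network $G=(V,E)$ is simple, connected, undirected, and unweighted, with $|V|\ge2$. Its distance function is $d^G$, the facility is at $s\in V$, and $r(v)=d^G(v,s)$. A function on $V$ is *1-Lipschitz* on a graph if it changes by at most $1$ along each edge of that graph.

The network is tree-like exactly when the nodes with $r(v)\ge2$ induce a forest. In that case we fix, independently of the reports, a spanning tree $T$ of $G$ that contains this forest. Every edge of $G$ outside $T$ then has an endpoint with $r\le1$. We write $d$ for the distance in $T$. A *ball* of radius $\rho$ is a set $\{v:d(u,v)\le\rho\}$ with $u\in V$. It is connected in $T$ and has diameter at most $2\rho$.

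Each edge $uv$ of $T$ gives two *arcs*, $e=(u\to v)$ and $\bar e=(v\to u)$. We write $T_e$ for the component of $T-uv$ that contains $u$. The *predecessors* of $e$ are the arcs $(w\to u)$ with $w\ne v$, and $f\prec e$ means that $f$ is one of them.

### B. Facility Accessibility Improvement Problems

Client $i\in\{1,\dots,n\}$ is located at $x_i\in V$. A solution is a set $E'$ of at most $k$ new edges, where $k\ge1$. Client $i$ then has cost $d^{G+E'}(x_i,s)$. MAC is the largest of these costs and TAC is their sum. We write $OPT_\ell$ for the smallest MAC attainable with at most $\ell$ new edges.

### C. Strategic Aspects of FAIPs

A deterministic *mechanism* maps reported locations to a solution. It is *anonymous* if the order of the reports is irrelevant. It is *truthful* if no client can lower her cost by misreporting, whatever the others report. It is *false-name-proof* if she cannot do so even by replacing her report with any finite list of reports, possibly empty. It has *ratio* $\alpha$ for an objective if, on every profile, its value is at most $\alpha$ times the optimum with $k$ edges.

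## III. A Truthful Mechanism for Tree-Like Networks

We first show that new edges can implement arbitrary tolls, on any network. A *hub* is a pair $(y,\tau)$ with $y\in V\setminus\{s\}$ and an integer *toll* $\tau\ge1$. An edge from $y$ to $s$ corresponds to toll $1$.

**Lemma 1.** *For any hubs $(y_1,\tau_1),\dots,(y_m,\tau_m)$, there is a set $E'$ of at most $m$ new edges such that, for all $v\in V$, the distance $d^{G+E'}(v,s)$ equals*
$$h(v)=\min\Big\{r(v),\ \min_j\big(\tau_j+d^G(v,y_j)\big)\Big\}.\tag{1}$$

*Proof.* The function $h$ is integer-valued, 1-Lipschitz on $G$, and vanishes only at $s$. So a path from $s$ to $y_j$ contains a node $b_j$ with $h(b_j)=h(y_j)-1$. Let $E'$ consist of the pairs $(y_j,b_j)$ that are not already edges. Then $h$ is 1-Lipschitz on $G+E'$, which gives $d^{G+E'}(v,s)\ge h(v)$.

Conversely, every $v\ne s$ has a neighbor in $G+E'$ at which $h$ is smaller. If $v=y_j$, take $b_j$. Otherwise take the next node on a shortest path to $s$ or to $y_j$, according to which term attains (1). Following such neighbors reaches $s$ in at most $h(v)$ steps. □

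Our plan is to compute a *price* $g_X(v)$ for every node $v$ from the set $X$ of reported locations. A report at $v$ will not affect the price at $v$, and additional reports will never lower a price. We then find at most $k$ hubs that charge each reported location exactly its price, and every other node at least its price. Truthfulness follows at once. The main task is to show that $k$ hubs suffice.

For the rest of this section, except in Corollary 9, the network is tree-like.

### A. The Prices

For $Y\subseteq V$ and $i\ge0$, let $\rho_i(Y)$ be the smallest integer $\rho\ge1$ such that $\{y\in Y:r(y)>\rho\}$ can be covered by at most $i$ balls of radius $\rho$. Let
$$c_i=6\cdot2^i-4,\qquad\text{so that}\qquad c_0=2\quad\text{and}\quad c_i=2(c_{i-1}+2).$$

Algorithm 1 passes a nonincreasing list of $k$ numbers along each arc. Informally, $L_e(j)$ is the cost imposed at the head of $e$ by the clients in $T_e$ when $j$ hubs are set aside for them. It grows with the distance traveled until it reaches a cap, which measures how well $j$ hubs could serve those clients.

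---
**Algorithm 1** Capped Lists

**Input:** Tree-like network $G$, facility $s$, tree $T$, integer $k$, set $X\subseteq V$

**Output:** Lists $L_e$ and functions $\Phi,\psi,g_X$

1. **for** each arc $e$, after all of its predecessors, **do**
2. &emsp; Set $X_e\leftarrow X\cap T_e$ and $t_e(j)\leftarrow\min_{0\le i\le j}c_i\,\rho_i(X_e)$ for $0\le j<k$.
3. &emsp; Let $M_e(0)\ge\dots\ge M_e(k-1)$ be the $k$ largest entries of the lists $L_f$ with $f\prec e$. Use zeros if $e$ has no predecessor.
4. &emsp; For $0\le j<k$, set $L_e(j)\leftarrow M_e(j)+1$ if $M_e(j)<t_e(j)$, and $L_e(j)\leftarrow M_e(j)$ otherwise.
5. **for** each node $v$ **do**
6. &emsp; Let $\Phi(v)$ be the $k$-th largest entry of the lists on the arcs entering $v$.
7. &emsp; Let $\psi(v)\in\{\Phi(v),\Phi(v)+1\}$ have the same parity as $d(v,s)$.
8. &emsp; Set $g_X(v)\leftarrow\min\{r(v),\psi(v)\}$.

---

Entries are always counted with multiplicity. Line 4 can be written as
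$$L_e(j)=\max\big\{M_e(j),\ \min\{M_e(j)+1,\ t_e(j)\}\big\},\tag{2}$$
which is nondecreasing in both $M_e(j)$ and $t_e(j)$. Since $M_e$ and $t_e$ are nonincreasing lists, so is $L_e$. Since $t_e(j)\ge2$, every entry of $L_e$ is at least $1$, and hence $\psi\ge\Phi\ge1$.

We will use the following observation.

**(∗)** If $L_1,\dots,L_p$ are nonincreasing lists and $m_1+\dots+m_p\le j<k$, then the $(j+1)$-th largest of all their entries is at most $\max_iL_i(m_i)$.

Indeed, at most $m_i$ entries of $L_i$ exceed $L_i(m_i)$.

**Lemma 2.** *The following hold.*

*(a) If $X\subseteq X'$, then $g_X\le g_{X'}$.*

*(b) For every node $v$, we have $g_{X\cup\{v\}}(v)=g_X(v)$.*

*(c) $\Phi$ is 1-Lipschitz on $T$. Along each edge of $T$, the function $\psi$ changes by exactly $1$, and it changes in the same direction as $\Phi$ whenever $\Phi$ changes.*

*(d) $g_X$ is 1-Lipschitz on $G$.*

*Proof.* (a) Enlarging $X$ cannot decrease any $\rho_i(X_e)$, and hence cannot decrease any cap. By (2) and induction, no list entry decreases. Lines 6–8 are monotone as well.

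(b) The list $L_e$ depends on $X$ only through $X_e$. If $e$ enters $v$, then $v\notin T_e$.

(c) Let $e=(u\to v)$. Then $\Phi(u)$ is the $k$-th largest entry of $M_e$ and $L_{\bar e}$ together, while $\Phi(v)$ is the $k$-th largest entry of $L_e$ and $M_{\bar e}$ together. Corresponding entries differ by at most $1$, so $|\Phi(u)-\Phi(v)|\le1$. Thus $|\psi(u)-\psi(v)|$ is odd and at most $2$, so it equals $1$. If $\Phi(u)\ne\Phi(v)$, then line 7 adds the same amount at both nodes.

(d) On edges of $T$, both $r$ and $\psi$ are 1-Lipschitz. Any other edge $uv$ has, say, $r(u)\le1$. Then $g_X(u)=r(u)\le1$ and $0\le g_X(v)\le r(u)+1$. □

### B. Bounding the Prices

The next lemma is used both for the approximation ratio and for counting hubs.

**Lemma 3.** *Let $e$ be an arc and $\rho\ge1$ an integer. Let $\mathcal B$ be a family of balls of radius $\rho$ that covers $\{x\in X_e:r(x)>\rho\}$. If exactly $m<k$ members of $\mathcal B$ are contained in $T_e$, then $L_e(m)\le(c_m+2)\rho$.*

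*Proof.* Consider any arc $f=(u\to v)$ with $T_f\subseteq T_e$. Let $m_f$ be the number of members of $\mathcal B$ contained in $T_f$. Let $\eta_f$ be the largest $d(w,v)$ over nodes $w\in T_f$ that share a member of $\mathcal B$ with $v$, or $0$ if there is no such node. Since $\eta_f\le2\rho$, it suffices to prove by induction that
$$L_f(m_f)\le c_{m_f}\rho+\eta_f.$$

The subtrees $T_{f'}$ with $f'\prec f$ are disjoint, so $\sum_{f'\prec f}m_{f'}\le m_f$. By (∗) and the induction hypothesis,
$$M_f(m_f)\le c_{m'}\rho+\eta',$$
where $(m',\eta')=(m_{f'},\eta_{f'})$ for some $f'\prec f$. If $f$ has no predecessor, the same holds with $m'=\eta'=0$. In either case $m'\le m_f$. We distinguish two cases.

- *Case 1: $\eta'>0$.* Some $B\in\mathcal B$ contains $u$ and a node of $T_{f'}$ at distance $\eta'$ from $u$. If $v\in B$, then $\eta_f\ge\eta'+1$, and the bound follows from $L_f\le M_f+1$. If $v\notin B$, then $B$ is contained in $T_f$ but not in $T_{f'}$. Hence $m_f\ge m'+1$, and $L_f(m_f)\le c_{m'}\rho+2\rho+1\le c_{m_f}\rho$.

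- *Case 2: $\eta'=0$.* Now $M_f(m_f)\le c_{m_f}\rho$, so we are done if $\eta_f\ge1$. If $\eta_f=0$, every member of $\mathcal B$ that meets $T_f$ is contained in $T_f$. Therefore $\rho_{m_f}(X_f)\le\rho$ and $t_f(m_f)\le c_{m_f}\rho$. By (2), $L_f(m_f)\le c_{m_f}\rho$. □

**Lemma 4.** *Let $X$ be the set of client locations. For every $x\in X$ and $1\le\ell\le k$, we have $g_X(x)\le(3\cdot2^\ell-1)\,OPT_\ell$.*

*Proof.* If $OPT_\ell=0$, then $x=s$ and $g_X(x)=0$. So let $\rho=OPT_\ell\ge1$, and fix an optimal solution $E^*$.

As observed in [1, Lemma 1], shortest paths to $s$ in $G+E^*$ can enter an edge only at the endpoint farther from $s$. A client with $r>\rho$ must use a new edge. She therefore reaches one of at most $\ell$ such endpoints along a path of $G$ of length at most $\rho-1$. This path has no node with $r\le1$, since otherwise her own value of $r$ would be at most $\rho$. So the path lies in $T$. Consequently, at most $\ell$ balls of radius $\rho$ cover all clients with $r>\rho$.

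If $r(x)\le\rho$, then $g_X(x)\le\rho$. Otherwise one of the balls contains $x$. For each arc $e$ entering $x$, let $m_e$ be the number of balls contained in $T_e$. These numbers sum to at most $\ell-1$. By (∗) and Lemma 3,
$$\Phi(x)\le\max_eL_e(m_e)\le(c_{\ell-1}+2)\rho=(3\cdot2^\ell-2)\rho.$$
Finally, $g_X(x)\le\Phi(x)+1$ and $1\le\rho$. □

### C. Meeting the Prices with $k$ Hubs

Root $T$ at $s$. At each node $v$, *select* the $k-1$ largest entries of the lists entering $v$. Break ties in favor of the list from the parent of $v$, then by a fixed order of the neighbors, and within a list in favor of earlier positions. Let $a(e)$ be the number of entries selected from $L_e$, and put
$$\lambda(e)=L_e(a(e)),\qquad\mu(e)=M_e(a(e)).$$
Thus $\lambda(e)$ is the largest unselected entry of $L_e$. At each node $v$, every selected entry is at least $\Phi(v)$, and $\Phi(v)$ is the maximum of $\lambda(e)$ over the arcs entering $v$.

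Delete from $T$ each edge with $a(e)+a(\bar e)>k-1$, and call the resulting components *regions*.

**Lemma 5.** *There are at most $k$ regions. Every arc $e=(u\to v)$ inside a region satisfies*
$$a(e)=\sum_{f\prec e}a(f),\qquad\mu(e)=\max_{f\prec e}\lambda(f),\qquad\Phi(u)=\max\{\mu(e),\lambda(\bar e)\},\tag{3}$$
*where an empty maximum is $0$.*

*Proof.* We first show that $a(e)+a(\bar e)\ge k-1$ on every edge. Let $e=(u\to v)$ with $u$ the parent of $v$. Put $j=k-1-a(\bar e)$, which is the number of entries selected at $u$ from predecessors of $e$. We may assume $j\ge1$. Then
$$L_e(j-1)\ge M_e(j-1)\ge\Phi(u)\ge L_{\bar e}(k-1-j)\ge M_{\bar e}(k-1-j).$$
Suppose that $a(e)<j$. Then $L_e(j-1)$ is not selected at $v$, while at least $k-j$ entries of the other lists are. The smallest of those entries is at most $M_{\bar e}(k-1-j)\le L_e(j-1)$. This contradicts the selection rule, which favors $L_e$ in ties.

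Exactly $k-1$ entries are selected at each node. Summing over the edges of $T$ gives
$$\sum\big(a(e)+a(\bar e)-(k-1)\big)=(k-1)|V|-(k-1)(|V|-1)=k-1.$$
The summands are nonnegative integers, so at most $k-1$ edges are deleted.

Inside a region, $a(e)=k-1-a(\bar e)$, which is the first identity in (3). The entries selected at $u$ from the predecessors of $e$ are therefore the $a(e)$ largest entries of those lists. The next largest is $\mu(e)$, which gives the second identity. The third follows from the second. □

Call a location $x\in X$ *active* if $\psi(x)<r(x)$. These are the locations that need a hub. Call an arc *stalled* if $\lambda(e)=\mu(e)$, or equivalently if $\mu(e)\ge t_e(a(e))$. An arc that is not stalled has $\lambda(e)=\mu(e)+1$.

A client's cost falls by $1$ at each step toward her hub. A stalled arc between two clients could therefore prevent them from sharing a hub. The next lemma rules this out, and it is the reason why the constants $c_i$ double.

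**Lemma 6.** *If $x$ and $x'$ are active locations in the same region, then no arc of the path between them is stalled, in either direction.*

*Proof.* Suppose otherwise. Among the stalled arcs of the path, in both directions, choose $e$ with the smallest value $z=\mu(e)$. Exchanging $x$ and $x'$ if necessary, write the path as $x=p_0,\dots,p_D=x'$, with arcs $e_j=(p_{j-1}\to p_j)$, so that $e=e_q$ for some $q$. Since $e$ is stalled, there is an $i\le a(e)$ with
$$z\ge c_i\rho\ge2,\qquad\text{where }\rho=\rho_i(X_e).$$

We claim that
$$\Phi(p_\sigma)\le z/2\quad\text{for some }\sigma\le q-1.\tag{4}$$

- *Case 1: $r(x)\le\rho$.* Since $x$ is active, $\Phi(x)<\rho\le z/2$. Take $\sigma=0$.

- *Case 2: $r(x)>\rho$.* Take at most $i$ balls of radius $\rho$ that cover $\{y\in X_e:r(y)>\rho\}$. One of them contains $x$, so $i\ge1$. Call an arc a *side arc* if it enters one of $p_0,\dots,p_{q-1}$ from outside the path. Applying the first identity of (3) to $e_1,\dots,e_q$ shows that the values $a(f)$ of the side arcs sum to $a(e)\ge i$.

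  The subtrees $T_f$ of the side arcs are disjoint, lie in $T_e$, and avoid $x$. So the numbers $m_f$ of balls contained in them sum to at most $i-1$. Hence some side arc $f$ has $a(f)>m_f$. This means that $L_f(m_f)$ is selected at the head $p_\sigma$ of $f$. By Lemma 3,
  $$\Phi(p_\sigma)\le L_f(m_f)\le(c_{i-1}+2)\rho=c_i\rho/2\le z/2.$$

This proves (4). By (3) and Lemma 2(c),
$$z=\mu(e_q)\le\Phi(p_{q-1})\le z/2+(q-1-\sigma),$$
so $q-\sigma>z/2$.

Now follow the reverse arcs $\bar e_q,\bar e_{q-1},\dots,\bar e_{\sigma+1}$. Each is a predecessor of the next. By (3),
$$0\le\mu(\bar e_q)\le\lambda(\bar e_q)\le\mu(\bar e_{q-1})\le\dots\le\lambda(\bar e_{\sigma+1})\le\Phi(p_\sigma)\le z/2.$$
All these arcs have $\mu<z$, so none is stalled, by the choice of $e$. Each of the $q-\sigma$ arcs therefore adds $1$ to this chain. Hence $\lambda(\bar e_{\sigma+1})\ge q-\sigma>z/2$, a contradiction. □

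**Lemma 7.** *Consider a region that contains an active location. Let $H$ be the union of the paths in $T$ between its active locations (a single node if there is only one), and let $y$ minimize $\psi$ on $H$. Then $y\ne s$, and every active $x$ in the region satisfies*
$$\psi(x)=\psi(y)+d(x,y).$$

*Proof.* Take a path $p_0,\dots,p_D$ between two active locations of the region, with arcs $e_j=(p_{j-1}\to p_j)$. Put $\delta_j=\mu(e_j)-\mu(\bar e_j)$. By Lemma 6 and (3),
$$\Phi(p_{j-1})=\max\{\mu(e_j),\ \mu(\bar e_j)+1\},\qquad\Phi(p_j)=\max\{\mu(e_j)+1,\ \mu(\bar e_j)\}.$$
So $\Phi(p_j)-\Phi(p_{j-1})$ equals the sign of $\delta_j$. For the same reasons, $\mu(e_{j+1})\ge\mu(e_j)+1$ and $\mu(\bar e_j)\ge\mu(\bar e_{j+1})+1$. Thus $\delta_j$ is strictly increasing.

Along the path, $\Phi$ therefore decreases, stays constant for at most one step, and then increases. By Lemma 2(c), $\psi$ decreases in unit steps and then increases in unit steps. Either phase may be empty.

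Now let $x$ be active. The node $y$ lies on a path between active locations $x_1$ and $x_2$. Since $T$ is a tree, it also lies on the path from $x$ to $x_1$ or on the path from $x$ to $x_2$. It minimizes $\psi$ on that path, so $\psi(x)=\psi(y)+d(x,y)$. Finally, $r(y)\ge r(x)-d(x,y)>\psi(y)$, which gives $y\ne s$. □

### D. The Mechanism

Algorithm 2 places one hub in each region that needs one. All remaining ties are broken by a fixed order of $V$.

---
**Algorithm 2** Toll Mechanism

**Input:** Tree-like network $G$, facility $s$, integer $k$, reported locations

**Output:** A set $E'$ of at most $k$ new edges

1. Run Algorithm 1 on the set $X$ of reported locations.
2. Compute the regions and the active locations.
3. In each region with an active location, create the hub $(y,\psi(y))$, with $y$ as in Lemma 7.
4. Return the edges that Lemma 1 constructs for these hubs.

---

**Theorem 8.** *On every tree-like network and for every $k\ge1$, Algorithm 2 is a deterministic, anonymous, truthful, and false-name-proof mechanism that adds at most $k$ edges and runs in polynomial time. Its MAC is at most*
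$$\min_{1\le\ell\le k}\,(3\cdot2^\ell-1)\,OPT_\ell.$$
*In particular, it has ratio $3\cdot2^k-1$ for MAC and ratio $n(3\cdot2^k-1)$ for TAC.*

*Proof.* The output depends only on the set $X$, so the mechanism is anonymous. By Lemmas 5 and 1, it adds at most $k$ edges, and the resulting distance to $s$ is the function $h$ of (1). We claim that
$$h(v)\ge g_X(v)\ \text{ for all }v\in V,\qquad h(x)=g_X(x)\ \text{ for all }x\in X.\tag{5}$$

For the inequality, note that $r\ge g_X$. Moreover, by Lemma 2(d), each hub $(y,\psi(y))$ satisfies
$$\psi(y)+d^G(v,y)\ge g_X(y)+d^G(v,y)\ge g_X(v).$$
For the equality, let $x\in X$. If $x$ is not active, then $h(x)\le r(x)=g_X(x)$. If $x$ is active, the hub of its region gives $h(x)\le\psi(y)+d(x,y)=\psi(x)=g_X(x)$ by Lemma 7. This proves (5).

Consider a client at $x$, and let $Y$ be the set of locations reported by the others. If she reports truthfully, her cost is $g_{Y\cup\{x\}}(x)=g_Y(x)$, by (5) and Lemma 2(b). If she instead submits any set $Z$ of locations, her cost is at least $g_{Y\cup Z}(x)\ge g_Y(x)$, by (5) and Lemma 2(a). So the mechanism is truthful and false-name-proof.

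The MAC bound follows from (5) and Lemma 4. The TAC bound follows because TAC is at most $n$ times MAC, and the optimal TAC is at least $OPT_k$.

It remains to consider the running time. The smallest number of balls of a given radius that cover a given set of nodes in a tree can be found in polynomial time by the standard bottom-up greedy algorithm [18]. Each $\rho_i(X_e)$ is at most $|V|$ and can be found by binary search. All other steps are clearly polynomial in $n$, $k$, and $|V|$. □

Cycles away from the facility can be removed at the expense of additional edges.

**Corollary 9.** *Let $G$ be any network, and suppose that we are given $q$ nodes whose deletion from the subgraph induced by $\{v:r(v)\ge2\}$ leaves a forest. Then there is a mechanism with all the guarantees of Theorem 8 that adds at most $k+q$ edges and is compared with the optimum for $k$ edges.*

*Proof.* Join the $q$ nodes to $s$, regardless of the reports. The resulting network is tree-like, and no $OPT_\ell$ has increased. Run Algorithm 2 on it. □

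## IV. Incident Edges and the Real Line

We now show that Theorem 8 cannot be achieved with edges incident to the facility. We use the following result.

**Theorem** (Fotakis and Tzamos [4]). *For every $k\ge3$, no deterministic anonymous truthful mechanism that places $k$ facilities on the real line has a bounded approximation ratio for the clients' total distance, even with $k+1$ clients.*

In the *line problem with fees*, an outcome consists of $k$ pairs $(y_j,\tau_j)\in\mathbb R\times\mathbb R_{\ge0}$. A client at $x\in\mathbb R$ has cost $\min_j(|x-y_j|+\tau_j)$. The benchmark $R(\mathbf x)$ is the smallest maximum distance attainable with $k$ facilities and no fees.

**Lemma 10.** *Fix $n$, $k$, and $\alpha$. Suppose that, on every path with $s$ at one end, there is a deterministic truthful mechanism for $n$ clients with MAC ratio $\alpha$. Suppose also that its distances have the form (1), with at most $k$ hubs that do not depend on the order of the reports. Then the line problem with fees has a deterministic anonymous truthful mechanism whose maximum cost is at most $\alpha R(\mathbf x)$. If all tolls equal $1$, then all of its fees are $0$.*

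*Proof.* Let $P_m$ be the path on the integers $-m^3,\dots,m^3$, with $s=-m^3$. For a fixed real $x$ and all large $m$, the integer $\lfloor mx\rfloor$ is a node of $P_m$, and $r(\lfloor mx\rfloor)/m\to\infty$.

Given a profile $\mathbf x$, run the mechanism for $P_m$ on the rounded profile $(\lfloor mx_i\rfloor)_i$. For large $m$, the optimal MAC is at most $mR(\mathbf x)+2$, so the mechanism creates at least one hub. Repeating a hub if necessary, list the hubs in a fixed order as $(y_j^m,\tau_j^m)$ for $1\le j\le k$.

Fix one free ultrafilter on $\mathbb N$ for all profiles. Let $(y_j,\tau_j)\in[-\infty,\infty]\times[0,\infty]$ be the limit of $(y_j^m/m,\ \tau_j^m/m)$ along it. For every real $x$, the cost of the node $\lfloor mx\rfloor$, divided by $m$, converges along the ultrafilter to
$$\min_j\big(|x-y_j|+\tau_j\big).$$
At each $x_i$ this limit is at most $\alpha R(\mathbf x)$. In particular, some pair is finite. Replace every infinite pair by a copy of the first finite pair, which changes no cost, and output the result.

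Anonymity is preserved. Each truthfulness inequality holds on $P_m$ for all large $m$, and hence holds in the limit. Tolls equal to $1$ give fees $\lim 1/m=0$. □

**Theorem 11.** *Let $k\ge3$ and $n=k+1$. Among deterministic anonymous truthful mechanisms that add at most $k$ edges, all incident to the facility, none has a ratio for MAC or TAC that is bounded over all paths.*

*Proof.* A TAC ratio of $\alpha$ implies a MAC ratio of $n\alpha$, so it suffices to treat MAC. Edges incident to $s$ are hubs with toll $1$. If the MAC ratio were some finite $\alpha$, Lemma 10 would give a deterministic anonymous truthful mechanism for the real line with no fees and maximum-cost ratio $\alpha$. Its ratio for the total distance would be at most $n\alpha$, contradicting [4]. □

Applying Lemma 10 to Algorithm 2 gives the following existence result.

**Corollary 12.** *For all $n$ and $k$, the line problem with fees has a deterministic anonymous truthful mechanism under which every client's distance plus fee is at most $(3\cdot2^k-1)R(\mathbf x)$.*

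## V. Conclusions

Restricting new edges to the facility costs nothing in the optimization problem, but it can cost an unbounded factor once clients are strategic. On tree-like networks, edges that act as tolls give a deterministic truthful mechanism for every budget $k$, with a MAC ratio that depends only on $k$.

Three questions remain open. The first is whether the MAC ratio on trees can be made polynomial in $k$, or constant. Our exponential factor is needed only in Lemma 6. The second is whether a deterministic mechanism can achieve a TAC ratio independent of $n$. The third is whether a bounded deterministic ratio is possible on general networks without additional edges. By Theorem 8, any impossibility proof must use cycles that avoid the facility and its neighbors.

## References

[1] N. T. Thach, C. Wang, and H. Chan, "Scalable algorithms for facility accessibility improvement problems on networks."

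[2] O. Berman, D. I. Ingco, and A. R. Odoni, "Improving the location of minisum facilities through network modification," *Annals of Operations Research*, vol. 40, pp. 1–16, 1992.

[3] O. Berman, D. I. Ingco, and A. Odoni, "Improving the location of minimax facilities through network modification," *Networks*, vol. 24, no. 1, pp. 31–41, 1994.

[4] D. Fotakis and C. Tzamos, "On the power of deterministic mechanisms for facility location games," *ACM Transactions on Economics and Computation*, vol. 2, no. 4, 2014.

[5] H. Chan and C. Wang, "Mechanism design for improving accessibility to public facilities," in *AAMAS*, 2023.

[6] H. Chan, X. Fu, M. Li, and C. Wang, "Mechanism design for reducing agent distances to prelocated facilities," in *AAMAS*, 2024.

[7] G. Qin, Q. Fang, and W. Liu, "Mechanism design for facility location games under a prelocated facility," arXiv:2608.30292, 2026.

[8] A. D. Procaccia and M. Tennenholtz, "Approximate mechanism design without money," *ACM Transactions on Economics and Computation*, vol. 1, no. 4, 2013.

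[9] H. Aziz, S. Mackenzie, and M. Suzuki, "Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location," arXiv:2608.16550, 2026.

[10] J. Jia, "Product gap mechanisms for multi-facility location," arXiv:2608.19633, 2026.

[11] D. Fotakis and C. Tzamos, "Strategyproof facility location for concave cost functions," *Algorithmica*, vol. 76, 2016.

[12] T. Todo, A. Iwasaki, and M. Yokoo, "False-name-proof mechanism design without money," in *AAMAS*, 2011.

[13] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," in *STOC*, 2008.

[14] M. Ma, M. Xiao, T. Bai, and B. Khoussainov, "Facility location games beyond single-peakedness: The entrance fee model," arXiv:2204.11282, 2022.

[15] E. J. Fullerton, Z. Hu, and C. G. Plaxton, "Constant-approximate and constant-strategyproof two-facility location," arXiv:2507.04485, 2025.

[16] R. Gomes, S. Klumper, G. Schäfer, and J. Schlöter, "Improved lower bounds and output augmentation for facility location mechanisms," arXiv:2607.20196, 2026.

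[17] K. L. Clarkson, "A bound on local minima of arrangements that generalizes the upper bound theorem," *Discrete & Computational Geometry*, vol. 10, 1993.

[18] O. Kariv and S. L. Hakimi, "An algorithmic approach to network location problems. I: The $p$-centers," *SIAM Journal on Applied Mathematics*, vol. 37, no. 3, 1979.
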